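\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Small-time controllability on $SL_2(\R)\ltimes H_d(\R)$ with four arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The harmonic oscillator with controlled frequency, force and phase defines a left-invariant system on $SL_2(\R)\ltimes H_d(\R)$, where $H_d(\R)$ is the Heisenberg group of dimension $2d+1$. Agrachev, Kazandjian and Pozzoli proved that this system is small-time controllable by piecewise constant controls of unrestricted size. We give an elementary proof, which consists of one $2\times2$ singular value decomposition and one linear system, and involves no approximation. It reaches any target exactly, in arbitrarily short time, with a control made of four constant pieces. For the scalar-input system on $SL_2(\R)$, three pieces suffice. The argument extends to finite covers of both groups.
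\end{abstract}

\section{Introduction}

\subsection{The model}
Consider a connected Lie group $G$, elements $a,b_1,\dots,b_k$ of its Lie algebra, and the system
\begin{equation}\label{eq:general}
\dot q(t)=q(t)\Big(a+\sum_{i=1}^k u_i(t)b_i\Big),\qquad q(0)={\rm id}_G.
\end{equation}
Throughout, the $u_i$ are piecewise constant real functions, with no bound on their size.

\begin{defi}
System \eqref{eq:general} is \textbf{small-time controllable} if, for all $q\in G$ and $T>0$, some control steers ${\rm id}_G$ exactly to $q$ in a time $\tau\le T$.
\end{defi}

An \emph{arc} is a piece of trajectory along which the control is constant. An arc of duration $t$ multiplies the state on the right by $e^{t(a+\sum u_ib_i)}$, and we call this element an arc too. Thus small-time controllability means that every $q\in G$ is a product of arcs of arbitrarily small total duration.

\subsection{Good Lie brackets and periodic arcs}
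A general way to prove small-time controllability is to look for \emph{good Lie brackets} \cite{A,AKP}, that is, directions which the system can follow approximately and arbitrarily fast. Once there are enough of them, the system is approximately controllable in small time, and an accessibility theorem removes the error. The recent criterion of Beauchard and Pozzoli \cite[Theorem 1.13]{BP2} is also proved along these lines.

For the system below, some constant controls produce periodic motions of arbitrarily short period. Every point of such an orbit is reached within one period, however far it lies from the identity. We shall write the target directly as a product of four such points.

\subsection{The controllability result on $SL_2\ltimes H_d$}
We write $SL_2=SL_2(\R)$, with identity matrix $I$, and set
\[
a=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
b=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
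c=[b,a]=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
The Heisenberg group $H_d$ is the simply connected group whose Lie algebra has a basis $X_1,Y_1,\dots,X_d,Y_d,Z$ with $[X_i,Y_i]=Z$, all other pairs commuting. Let $V$ be the space of vectors $x\cdot X+y\cdot Y=\sum_i(x_iX_i+y_iY_i)$, with $x,y\in\R^d$. Any real $2\times2$ matrix $M=(m_{ij})$ acts on $V$ by
\[
M(x\cdot X+y\cdot Y)=(m_{11}x+m_{12}y)\cdot X+(m_{21}x+m_{22}y)\cdot Y.
\]
The group $SL_2\ltimes H_d$ consists of the products $e^{v+zZ}g$ with $v\in V$, $z\in\R$ and $g\in SL_2$. The elements $e^{zZ}$ are central, and
\begin{equation}\label{eq:law}
g\,e^v=e^{gv}g,\qquad e^ve^{v'}=e^{v+v'+\frac12[v,v']},\quad\text{where }[v,v']\in\R Z.
\end{equation}
In particular $[M,v]=Mv$ for traceless $M$, so that
\begin{equation}\label{eq:brackets}
[a,X_i]=Y_i,\qquad [b,Y_i]=X_i,\qquad [a,Y_i]=[b,X_i]=0.
\end{equation}
These are the conventions of \cite[Sections 1.3 and 3]{AKP}. The system under study is
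\begin{equation}\label{eq:SL}
\dot q(t)=q(t)\Big(a+u_0(t)b+\sum_{i=1}^du_i(t)X_i+r(t)Z\Big),\qquad q\in SL_2\ltimes H_d.
\end{equation}

\begin{theorem}\label{thm:main}
With piecewise constant controls of unrestricted size, the following hold.
\begin{enumerate}
\item System \eqref{eq:SL} is small-time controllable. More precisely, for every $T>0$, each element of $SL_2\ltimes H_d$ is reached in time less than $T$ with four arcs.
\item The system $\dot q=q(a+u_0b)$ on $SL_2$ is small-time controllable. More precisely, for every $T>0$, each element of $SL_2$ is reached in time less than $T$ with three arcs.
\end{enumerate}
\end{theorem}

Apart from the number of arcs, this is the main theorem of Agrachev, Kazandjian and Pozzoli \cite[Theorem 1]{AKP}. Their proof enlarges the system several times, using limits of large controls and the relaxation theorem. It then applies the Iwasawa decomposition, a generation lemma of Jurdjevic and Sussmann, and Krener's theorem. The proof below replaces all these steps with two identities, \eqref{eq:three} and \eqref{eq:two}, from which the control can be read off.

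Several related constructions are known. Burghelea, Saldanha and Tomei \cite[Proposition 4.1]{BST} determined all monodromies of the equation $\ddot x=u(t)x$ on a fixed interval. After transposition and a rescaling of time, their result gives small-time controllability on $SL_2$, but with Sobolev controls instead of piecewise constant ones. The exact small-time construction for the quantum oscillator in \cite[Section 3.2]{BP1} also uses a larger class of controls. Closest in strategy is the work of Abdelgalil and Georgiou \cite[Section 3]{AG} on a different system, posed on $GL^+(n,\R)$. Following Brockett, they make the drift periodic with a short period, and they then split a conjugate of the target into five positive definite factors. Their controls vary within each period.

The individual moves that we use are familiar in physics. Frequency jumps separated by quarter periods produce squeezing \cite{JA}, which is the content of \eqref{eq:squeeze} below; see also Mielnik's evolution loops and squeezed Fourier transformations \cite{M}. Sudden shifts of the centre of a trap produce transport \cite{ALKH}. Our contribution is to assemble these moves into a short exact factorisation of an arbitrary target.

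\subsection{Consequences for finite covers}
The application to the Schr\"odinger equation in \cite{AKP} goes through the double cover of $SL_2$, and finite covers of $SL_2$ are treated in \cite[Theorem 5]{AKP}. Our construction handles them too, and it allows one to prescribe the final time.

\begin{theorem}\label{thm:covers}
Lift either system of Theorem \ref{thm:main}, with the same class of controls, to a connected covering group of finite degree. For every $T>0$, each element of this group is reached at time exactly $T$.
\end{theorem}

The reachability properties of the Schr\"odinger and Liouville equations in \cite[Theorems 2 and 3]{AKP} are deduced there from controllability on these groups, by means of representations. That deduction is unchanged, and we do not repeat it.

\medskip
Section \ref{sec:arcs} computes the periodic arcs. Theorem \ref{thm:main} is proved in Section \ref{sec:main}, and Theorem \ref{thm:covers} in Section \ref{sec:covers}.

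\section{Periodic arcs on $SL_2\ltimes H_d$}\label{sec:arcs}
For $\omega>0$ we have $(a-\omega^2b)^2=-\omega^2I$, hence
\begin{equation}\label{eq:R}
R_\omega(\theta):=e^{\frac\theta\omega(a-\omega^2b)}
=\begin{pmatrix}\cos\theta&-\omega\sin\theta\\ \omega^{-1}\sin\theta&\cos\theta\end{pmatrix}.
\end{equation}
For $\theta>0$ this is an arc of duration $\theta/\omega$, with $u_0=-\omega^2$ and all other controls zero. Those other controls move the centre of the rotation and add a central factor.

\begin{lemma}\label{lem:arc}
Let $\omega,\theta>0$, $z\in\R$, and $w=y\cdot Y$ with $y\in\R^d$. Then $e^{zZ}e^wR_\omega(\theta)e^{-w}$ is an arc of \eqref{eq:SL} of duration $\theta/\omega$.
\end{lemma}

\begin{proof}
By \eqref{eq:brackets}, $[w,a-\omega^2b]=\omega^2\,y\cdot X$. Moreover $[w,y\cdot X]=-|y|^2Z$ is central. Therefore
\[
\Ad_{e^w}(a-\omega^2b)=e^{\ad_w}(a-\omega^2b)=a-\omega^2b+\omega^2\,y\cdot X-\tfrac12\omega^2|y|^2Z.
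\]
Add the central term $(z\omega/\theta)Z$, multiply by $\theta/\omega$ and exponentiate. This exhibits the given element as the arc with controls $u_0=-\omega^2$, $u_i=\omega^2y_i$ and $r=z\omega/\theta-\omega^2|y|^2/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
Fix $T>0$ and any $\omega\ge5\pi/T$.

\subsection{Proof of the second statement}\label{sec:second}
Multiplying two matrices of the form \eqref{eq:R} gives, for every $\lambda>0$,
\begin{equation}\label{eq:squeeze}
R_{\lambda\omega}(\tfrac\pi2)\,R_\omega(-\tfrac\pi2)
=\begin{pmatrix}0&-\lambda\omega\\(\lambda\omega)^{-1}&0\end{pmatrix}
\begin{pmatrix}0&\omega\\-\omega^{-1}&0\end{pmatrix}
=\diag(\lambda,\lambda^{-1}).
\end{equation}
Let $g\in SL_2$ and $P=\diag(\omega,1)$. The singular value decomposition of $P^{-1}gP\in SL_2$ reads
\[
P^{-1}gP=R_1(\alpha)\,\diag(\lambda,\lambda^{-1})\,R_1(\beta+\tfrac\pi2),
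\qquad\lambda\ge1,\quad\alpha,\beta\in(0,2\pi].
\]
(The two orthogonal factors have equal determinants. If both are $-1$, inserting $\diag(1,-1)$ on each side of the diagonal factor turns them into rotations.) Conjugation by $P$ fixes diagonal matrices and sends $R_1(\theta)$ to $R_\omega(\theta)$. Hence, by \eqref{eq:squeeze},
\begin{equation}\label{eq:three}
g=R_\omega(\alpha)\,R_{\lambda\omega}(\tfrac\pi2)\,R_\omega(\beta).
\end{equation}
This is a product of three arcs. Since $\lambda\ge1$, their total duration is
\[
\frac\alpha\omega+\frac{\pi}{2\lambda\omega}+\frac\beta\omega<\frac{5\pi}\omega\le T,
\]
as required.\qed

\subsection{Proof of the first statement}\label{sec:first}
We cut the middle arc of \eqref{eq:three} in two and move the centre of each half.

Let $q\in SL_2\ltimes H_d$. Factor its $SL_2$ component as in \eqref{eq:three}, and put $S=R_{\lambda\omega}(\pi/4)$. Since $H_d$ is a normal subgroup,
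\[
q=R_\omega(\alpha)\;e^{v+zZ}S^2\;R_\omega(\beta)\qquad\text{for some }v\in V,\ z\in\R.
\]
For $w=y\cdot Y$ and $w'=y'\cdot Y$, the rules \eqref{eq:law} give
\begin{equation}\label{eq:two}
\big(e^wSe^{-w}\big)\big(e^{w'}Se^{-w'}\big)
=e^we^{-Sw}e^{Sw'}e^{-S^2w'}S^2
=e^{(I-S)(w+Sw')+\kappa Z}S^2,
\end{equation}
with some $\kappa=\kappa(w,w')\in\R$. The matrix $I-S$ is invertible, because $\det(I-S)=2-\tr S=2-\sqrt2$. Also,
\[
w+Sw'=-\frac{\lambda\omega}{\sqrt2}\,y'\cdot X+\Big(y+\frac{y'}{\sqrt2}\Big)\cdot Y
\]
takes every value in $V$ as $y,y'$ range over $\R^d$. We can therefore choose $w,w'$ with $(I-S)(w+Sw')=v$, and then
\[
q=R_\omega(\alpha)\;\big(e^{(z-\kappa)Z}e^wSe^{-w}\big)\;\big(e^{w'}Se^{-w'}\big)\;R_\omega(\beta).
\]
By Lemma \ref{lem:arc} these four factors are arcs, and each of the middle two lasts $\pi/(4\lambda\omega)$. The total duration is the same as in Section \ref{sec:second}, hence less than $T$.\qed

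\begin{remark}
On $SL_2$, the number three cannot be lowered. By the Cayley--Hamilton theorem, every arc and every inverse of an arc has the form $E=\left(\begin{smallmatrix}\gamma&us\\ s&\gamma\end{smallmatrix}\right)$. If $e^b$ were a product of at most two arcs, then for some such $E\in SL_2$ the matrix $e^bE=\left(\begin{smallmatrix}\gamma+s&us+\gamma\\ s&\gamma\end{smallmatrix}\right)$ would have this form too. Comparing its diagonal entries gives $s=0$, so $e^bE=\pm e^b$. This is impossible, since a matrix of the above form with zero lower left entry is scalar.
\end{remark}

\section{Proof of Theorem \ref{thm:covers}}\label{sec:covers}
Let $G$ be $SL_2$ or $SL_2\ltimes H_d$, and let $p:\widetilde G\to G$ be a connected covering group of degree $m<\infty$. The group $G$ deformation retracts onto $SO(2)$. For every $\omega>0$, the loop $R_\omega(\theta)$, $0\le\theta\le2\pi$, is homotopic to the loop $R_1$, so it generates $\pi_1(G)\cong\Z$. Its lift from the identity therefore ends at a generator $\zeta$ of the cyclic group $\ker p$, and $\zeta$ does not depend on $\omega$. In other words, one full period of $R_\omega$ multiplies the state in $\widetilde G$ by $\zeta$.

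Given $\tilde q\in\widetilde G$, the control built in Section \ref{sec:main} for $p(\tilde q)$ steers the lifted system to $\tilde q\zeta^{-j}$ for some $0\le j<m$. Prolonging its last arc by $j$ periods, we reach $\tilde q$ at a time $\tau<(5+2m)\pi/\omega$. Choose $\omega$ so large that $\tau<T$. On the remaining interval $[\tau,T]$, take $u_0=-\mu^2$ with $\mu=2\pi m/(T-\tau)$, and all other controls zero. This last arc consists of $m$ full periods, so it multiplies the state by $\zeta^m={\rm id}$. The state at time $T$ is thus $\tilde q$.\qed

\end{document}
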